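\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of the Second-Order Trade-Off Between Age of Information and Throughput in Unreliable Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a base station that schedules $M$ of $N$ devices per slot over independent Bernoulli channels. With the Age of Information (AoI) replaced by its second-order approximation, Wang and Hou gave outer and inner bounds on the throughput-AoI capacity region of this network. The inner bound rests on their variance-weighted deficit (VWD) policy. It delivers prescribed means and temporal variances whenever the implied scheduling frequencies lie strictly between $0$ and $1$ and sum to $M$, and the variances meet the outer bound with equality. Their proof uses positive recurrence, the Foster-Lyapunov theorem, and the strong law and central limit theorem for martingales.

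This paper proves the same results, for the same policy, with none of these tools. Two short computations take their place. One is an exact identity for the delivery counts that holds under every policy. The other shows that the fourth moments of the centered deficits grow at most linearly under VWD. The proof also covers irrational targets, for which recurrence can fail, and zero target variances, for which we extend the definition of VWD.
\end{abstract}

\keywords{Wireless networks, Age of Information, Throughput, Scheduling, Temporal variance}
\maketitle

\section{Introduction}\label{section:intro}

A remote monitor needs status updates that are both numerous and recent. Throughput measures the first requirement, and Age of Information (AoI)~\cite{kaul} measures the second. When many devices share an unreliable medium, a network designer would like to know which combinations of the two a scheduler can offer.

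Wang and Hou~\cite{wanghou} studied this question under a second-order approximation, which expresses the AoI of a device through the mean and the temporal variance of its deliveries. Their main result is an inner bound on the resulting capacity region, achieved by the variance-weighted deficit (VWD) policy. Its proof splits the deficit of each device into a share of one system-wide process $X$ and a remainder $W_i$. Martingale limit theorems show that $X(T)/\sqrt T$ is asymptotically Gaussian. To discard the remainders, the proof argues that they form a positive recurrent Markov process.

We keep this decomposition and simplify the treatment of both parts. For $X$, we observe that the generating function of the delivery counts is known exactly along one line, whatever the policy. A Taylor expansion of this identity gives both a moment bound and the Gaussian limit.

For the remainders, we observe that stability is more than the theorem needs. It is enough that $W_i(T)$ be small compared with $\sqrt T$, and the crude estimate $\E[W_i^4(T)]=O(T)$ ensures this. That estimate only requires a quartic function to have drift \emph{bounded above}. The drift need not be negative, and no Markov structure is involved. VWD suits a quartic function because the devices with the largest $W_i$ also have the largest $W_i^3$.

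This paper makes three contributions:
\begin{itemize}
\item We derive the system-wide temporal variance from a single identity, without martingale limit theorems. The outer bound of~\cite{wanghou} follows in a few lines.
\item We prove the inner bound and the guarantee for VWD (Theorems 2 and 3 of~\cite{wanghou}) under their original hypotheses, without Markov chain theory or any drift theorem. As in~\cite{wanghou}, both bounds concern the approximated AoI, while the guarantee for VWD involves no approximation.
\item We cover two cases that those hypotheses allow but the original argument does not reach: irrational targets, and zero target variances. The second case needs a small extension of VWD.
\end{itemize}

Section~\ref{section:related} discusses earlier proofs and the sources of our techniques. Section~\ref{section:model} describes the network. Section~\ref{section:second} states the approximation and analyzes $X$. Sections~\ref{section:outer} and~\ref{section:inner} prove the outer and inner bounds, with theorems numbered as in~\cite{wanghou}. Section~\ref{section:comparison} compares the two proofs, and Section~\ref{section:conclusion} concludes.

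\section{Related Work}\label{section:related}

Hou et al.~\cite{qos} showed that debt-based scheduling meets every feasible set of timely-throughput requirements over unreliable channels. Kadota et al.~\cite{kadota} studied AoI minimization under throughput constraints. Guo et al.~\cite{guo,guojournal} introduced second-order optimization, the AoI approximation used here, and the VWD policy, all for ON-OFF channels. They analyzed VWD with a quadratic Lyapunov function and the Foster-Lyapunov theorem, and the recurrence lemma of their journal version assumes rational targets. Wang and Hou~\cite{wanghou}, whose work is closest to ours, adapted this method to $M$ simultaneous unreliable transmissions. We take the model, the statements, and the processes $X$ and $W_i$ from them. Their later multichannel work~\cite{tsdm} again uses positive recurrence and the martingale central limit theorem.

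The smallness of the remainders is a form of state space collapse~\cite{stolyar}. A standard proof, due to Eryilmaz and Srikant~\cite{eryilmaz} and still in use~\cite{liang}, converts a quadratic drift bound into a negative drift for a norm and then invokes Hajek's exponential moment theorem~\cite{hajek}. Singh et al.~\cite{singh} applied such a theorem to debt differences in several settings, including the present model with $M=1$ and debts weighted by $1/p_i$. This route gives bounds that are uniform in time. They are stronger than ours, but the capacity region does not need them.

Our techniques have classical origins. Neely~\cite{neely} showed that a bounded quadratic drift already gives rate stability, and we use the same idea with fourth powers. Lyapunov functions with higher powers appear in Stolyar's analysis of MaxWeight~\cite{stolyar}. Our identity is of the same type as Wald's~\cite{wald}, and extracting a Gaussian limit from a product with mean one is the device of McLeish~\cite{mcleish}. Deducing a strong law from fourth moments goes back to Cantelli. Our contribution is to find forms of these ideas that reduce the theorems of~\cite{wanghou} to two direct computations.

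\section{System Model}\label{section:model}

We use the model of~\cite{wanghou}. A base station (BS) serves $N$ devices, and device $i$ has channel reliability $p_i\in(0,1]$. In each slot $t=1,2,\dots$, the BS schedules exactly $M$ distinct devices. Its choice may be randomized and may depend on the entire past. Let $s_i(t)$ and $Z_i(t)$ be the indicators that device $i$ is scheduled in slot $t$ and that it delivers an update in slot $t$, respectively.

Let $H^t$ consist of everything that happens up to slot $t$, together with the schedule for slot $t+1$. Given $H^t$, the variables $Z_i(t+1)$, $1\le i\le N$, are independent, and
\begin{equation}\label{eq:channel}
\E[Z_i(t+1)\mid H^t]=p_i\,s_i(t+1).
\end{equation}
This independence is also used in the variance computation of~\cite{wanghou}.

We write $A_i(T):=\sum_{t=1}^T Z_i(t)$ for the delivery count of device $i$. Its AoI obeys $a_i(t+1)=1$ if $Z_i(t)=1$, and $a_i(t+1)=a_i(t)+1$ otherwise.

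\begin{definition}[\cite{wanghou}]\label{def:region}
A vector $\{(m_i,h_i)\}$ belongs to the throughput-AoI capacity region if some policy achieves, almost surely and for every $i$,
\[
\liminf_{T\to\infty}\frac{A_i(T)}{T}\ge m_i,
\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T a_i(t)\le h_i .
\]
\end{definition}

\section{Second-Order Approximation and System-Wide Variance}\label{section:second}

We say that device $i$ has \emph{mean} $\mu_i$ and \emph{temporal variance} $\sigma_i^2$, where $\sigma_i\ge0$, if $A_i(T)/T\to\mu_i$ almost surely and
\[
\hat Z_i(T):=\frac{A_i(T)-T\mu_i}{\sqrt T}
\]
converges in distribution to a random variable with second moment $\sigma_i^2$. The \emph{second-order approximation}~\cite{guo,wanghou} considers policies for which these quantities exist, and replaces the average AoI in Definition~\ref{def:region} by
\begin{equation}\label{eq:approx}
\frac12\left(\frac{\sigma_i^2}{\mu_i^2}+\frac1{\mu_i}\right)+\frac12 .
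\end{equation}
Both bounds in~\cite{wanghou} are derived under this convention.

We write $\Rightarrow$ for convergence in distribution, and use four textbook facts about it~\cite{billingsley}.
\begin{itemize}
\item[(F1)] If the characteristic functions of $Y_T$ converge pointwise to that of $Y$, then $Y_T\Rightarrow Y$.
\item[(F2)] If $Y_T\Rightarrow Y$ and $Y_T'\to0$ in probability, then $Y_T+Y_T'\Rightarrow Y$.
\item[(F3)] If $Y_T\Rightarrow Y$ and $\E[Y_T^4]$ is bounded, then $\E[Y_T^2]\to\E[Y^2]$.
\item[(F4)] If each coordinate of a sequence of random vectors converges in distribution, then so does a subsequence of the vectors.
\end{itemize}
The results of~\cite{wanghou} on the inner bound will need only (F1) and (F2).

The \emph{projected process} of~\cite{wanghou} is
\begin{equation}\label{eq:X}
X(t):=Mt-\sum_{i=1}^N\frac{A_i(t)}{p_i},
\end{equation}
and the \emph{system-wide variance} of a vector $\{\mu_i\}$ is
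\begin{equation}\label{eq:sigma}
\sigma^2:=\sum_{i=1}^N\frac{\mu_i}{p_i}\left(\frac1{p_i}-1\right),\qquad \sigma\ge0 .
\end{equation}

\begin{lemma}\label{lemma:X}
The following hold under every policy.
\begin{itemize}
\item[(a)] $\E[X^4(T)]=O(T^2)$.
\item[(b)] If $A_i(T)/T$ tends almost surely to a constant $\mu_i$ for every $i$, then $\sum_i\mu_i/p_i=M$ and $X(T)/\sqrt T\Rightarrow\mathcal N(0,\sigma^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ be a complex number with $|v|<\min_i p_i$. Given $H^t$, the factor $(1+v/p_i)^{Z_i(t+1)}$ has mean $1+v$ if device $i$ is scheduled, and equals $1$ otherwise. The product of these factors therefore has conditional mean $(1+v)^M$, whichever devices are chosen. By induction on $T$,
\begin{equation}\label{eq:identity}
\E[G_T]=1,\quad\text{where }
G_T:=\frac{\prod_i(1+v/p_i)^{A_i(T)}}{(1+v)^{MT}} .
\end{equation}
Fix a complex $u$ and, for large $T$, take $v=u/\sqrt T$. Since $0\le A_i(T)\le T$, the expansion $\log(1+z)=z-z^2/2+O(|z|^3)$ gives
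\begin{equation}\label{eq:expansion}
e^{-uX(T)/\sqrt T}=G_T\,\exp\left(\frac{u^2}{2}V_T+O(T^{-1/2})\right),
\end{equation}
where $V_T:=\sum_i A_i(T)/(Tp_i^2)-M$ and the error bound is deterministic. As $V_T$ is bounded, the modulus of the last factor in Eq.~\eqref{eq:expansion} lies between two positive constants.

(a) Take $u=\pm1$. Then $G_T>0$, so Eqs.~\eqref{eq:identity} and~\eqref{eq:expansion} give $\E[e^{\pm X(T)/\sqrt T}]=O(1)$. Now use $x^4\le12(e^x+e^{-x})$.

(b) By (a), $X(T)/T\to0$ in probability, so $\sum_i\mu_i/p_i=M$. Hence $V_T\to\sigma^2$ almost surely. Take $u$ purely imaginary. The left side of Eq.~\eqref{eq:expansion} then has modulus $1$, so $|G_T|$ is bounded by a constant. By bounded convergence,
\[
\E\big[e^{-uX(T)/\sqrt T}\big]
=e^{u^2\sigma^2/2}\,\E[G_T]+o(1)\to e^{u^2\sigma^2/2},
\]
and (F1) completes the proof.
\end{proof}

\section{The Outer Bound of the Capacity Region}\label{section:outer}

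We first recover the necessary condition of~\cite{wanghou}. Its proof is not needed for the inner bound.

\begin{theorem}\label{theorem:outer}
Under the second-order approximation, every $\{(m_i,h_i)\}$ in the capacity region admits a vector $\{(\mu_i,\sigma_i^2)\}$ such that
\begin{align}
&\mu_i\ge m_i,\quad
\frac12\left(\frac{\sigma_i^2}{\mu_i^2}+\frac1{\mu_i}\right)+\frac12\le h_i,\quad\forall i,\label{eq:targets}\\
&\sum_{i=1}^N\frac{\mu_i}{p_i}=M,\label{eq:load}\\
&\sum_{i=1}^N\frac{\sigma_i}{p_i}\ge\sigma,\label{eq:variance}\\
&0\le\frac{\mu_i}{p_i}\le1,\quad\forall i.\label{eq:weak}
\end{align}
\end{theorem}

\begin{proof}
Take the means and temporal variances of a policy that achieves $\{(m_i,h_i)\}$. Eq.~\eqref{eq:targets} holds by definition, and Eq.~\eqref{eq:load} by Lemma~\ref{lemma:X}(b). Eq.~\eqref{eq:weak} follows from $0\le\E[A_i(T)/T]\le p_i$ and bounded convergence.

By (F4), the vector $\{\hat Z_i(T)\}$ converges in distribution along a subsequence, say to $\{\hat Z_i\}$. Eq.~\eqref{eq:load} gives $\sum_i\hat Z_i(T)/p_i=-X(T)/\sqrt T$, so $\sum_i\hat Z_i/p_i$ has law $\mathcal N(0,\sigma^2)$. Eq.~\eqref{eq:variance} is the triangle inequality in $L^2$ for this sum.
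\end{proof}

\section{The Inner Bound of the Capacity Region}\label{section:inner}

We now turn to the main theorem.

\begin{theorem}\label{theorem:inner}
Under the second-order approximation, $\{(m_i,h_i)\}$ lies in the capacity region whenever some vector $\{(\mu_i,\sigma_i^2)\}$ satisfies Eqs.~\eqref{eq:targets} and~\eqref{eq:load} together with
\begin{align}
&0<\frac{\mu_i}{p_i}<1,\quad\forall i,\label{eq:strict}\\
&\sum_{i=1}^N\frac{\sigma_i}{p_i}=\sigma .\label{eq:equality}
\end{align}
\end{theorem}

Fix such a vector. It suffices to find a policy that has these means and temporal variances. When every $\sigma_i$ is positive, the VWD policy of~\cite{wanghou} gives slot $t+1$ to the $M$ devices with the largest deficits
\[
d_i(t):=\frac{t\mu_i-A_i(t)}{\sigma_i},
\]
with ties broken arbitrarily.

We restate this rule in a form that also allows $\sigma_i=0$. Let $r_i:=\mu_i/p_i$. By Eq.~\eqref{eq:equality}, there are shares $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ and $\sigma_i/p_i=\alpha_i\sigma$; if $\sigma=0$, take $\alpha_i=1/N$. Let $w_i:=\sigma_i/p_i$ if $\sigma_i>0$, and $w_i:=1$ otherwise. Define the remainder $W_i(t)$ by
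\begin{equation}\label{eq:decomposition}
tr_i-\frac{A_i(t)}{p_i}=\alpha_iX(t)+w_iW_i(t).
\end{equation}
When every $\sigma_i$ is positive, $W_i(t)=d_i(t)-X(t)/\sigma$, so the $W_i(t)$ and the $d_i(t)$ are in the same order. We may therefore define VWD, in all cases, as the policy that gives slot $t+1$ to the $M$ devices with the largest $W_i(t)$.

Let $\Delta W_i:=W_i(t+1)-W_i(t)$. For some constant $b$ and all $t\ge0$,
\begin{align}
&\textstyle\sum_i w_iW_i(t)=0,\label{eq:zerosum}\\
&|\Delta W_i|\le b,\label{eq:step}\\
&w_i\,\E[\Delta W_i\mid H^t]=r_i-s_i(t+1).\label{eq:meanstep}
\end{align}
Eq.~\eqref{eq:zerosum} is the sum of Eq.~\eqref{eq:decomposition} over $i$, since $\sum_i r_i=M$. Eq.~\eqref{eq:step} holds because $\Delta W_i$ is a fixed function of the $N$ bits $Z_j(t+1)$. Eq.~\eqref{eq:meanstep} follows from Eq.~\eqref{eq:channel}: given $H^t$, the left side of Eq.~\eqref{eq:decomposition} has mean increment $r_i-s_i(t+1)$, and $X$ has mean increment $M-\sum_j s_j(t+1)=0$.

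\begin{lemma}\label{lemma:W}
If Eqs.~\eqref{eq:load}, \eqref{eq:strict} and~\eqref{eq:equality} hold, then VWD gives $\E[W_i^4(T)]=O(T)$ for every $i$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=\min_i\min\{r_i,1-r_i\}>0$. Fix $t$, and write $W_i=W_i(t)$, $s_i=s_i(t+1)$ and $R=\max_i|W_i|$. Let $\theta$ be the $M$-th largest of the cubes $W_i^3$. A scheduled device has $W_i^3\ge\theta$ and $s_i-r_i\ge\varepsilon$. Any other device has $W_i^3\le\theta$ and $s_i-r_i\le-\varepsilon$. Since $\sum_i(s_i-r_i)=0$,
\begin{align}
\sum_i(s_i-r_i)W_i^3
&=\sum_i(s_i-r_i)(W_i^3-\theta)\ge\varepsilon\sum_i|W_i^3-\theta|\nonumber\\
&\ge\varepsilon\left(\max_iW_i^3-\min_iW_i^3\right)\ge\varepsilon R^3 .\label{eq:cubes}
\end{align}
The last step uses $\min_iW_i\le0\le\max_iW_i$, which follows from Eq.~\eqref{eq:zerosum}.

Let $L(t):=\sum_iw_iW_i^4(t)$. Taylor's theorem and Eq.~\eqref{eq:step} give
\[
(W_i+\Delta W_i)^4\le W_i^4+4W_i^3\Delta W_i+6b^2(R+b)^2 .
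\]
Multiplying by $w_i$, summing, and using Eqs.~\eqref{eq:meanstep} and~\eqref{eq:cubes}, we obtain
\[
\E[L(t+1)-L(t)\mid H^t]\le-4\varepsilon R^3+6b^2(R+b)^2\sum_iw_i .
\]
The right side is a cubic in $R$ with negative leading coefficient, so it is at most a constant $B$ for all $R\ge0$. Since $L(0)=0$, summing over $t$ gives $\E[L(T)]\le BT$.
\end{proof}

The two lemmas now give the guarantee for VWD.

\begin{theorem}\label{theorem:vwd}
If Eqs.~\eqref{eq:load}, \eqref{eq:strict} and~\eqref{eq:equality} hold, then under VWD each device $i$ has mean $\mu_i$ and temporal variance $\sigma_i^2$. More precisely, $A_i(T)/T\to\mu_i$ almost surely,
\[
\hat Z_i(T)\Rightarrow\mathcal N(0,\sigma_i^2),
\qquad\text{and}\qquad
\E[\hat Z_i^2(T)]\to\sigma_i^2 .
\]
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:decomposition},
\begin{equation}\label{eq:final}
\hat Z_i(T)=-p_i\alpha_i\frac{X(T)}{\sqrt T}-p_iw_i\frac{W_i(T)}{\sqrt T}.
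\end{equation}
By Lemmas~\ref{lemma:X}(a) and~\ref{lemma:W}, the two terms have fourth moments $O(1)$ and $O(1/T)$. Hence $\E[\hat Z_i^4(T)]$ is bounded, and
\[
\E\left[\sum_{T\ge1}\left(\frac{A_i(T)}{T}-\mu_i\right)^4\right]
=\sum_{T\ge1}\frac{\E[\hat Z_i^4(T)]}{T^2}<\infty .
\]
The series on the left is thus finite almost surely, so its terms tend to zero. This proves that $A_i(T)/T\to\mu_i$ for every $i$.

Lemma~\ref{lemma:X}(b) now applies. Since $p_i\alpha_i\sigma=\sigma_i$, the first term of Eq.~\eqref{eq:final} converges in distribution to $\mathcal N(0,\sigma_i^2)$. The second tends to zero in probability. The remaining two claims follow from (F2) and (F3), respectively.
\end{proof}

Together with Eq.~\eqref{eq:targets}, Theorem~\ref{theorem:vwd} shows that VWD achieves $\{(m_i,h_i)\}$. This proves Theorem~\ref{theorem:inner}.

The last limit in Theorem~\ref{theorem:vwd} shows that the result also holds when temporal variance is defined as $\lim_T\E[\hat Z_i^2(T)]$, as in~\cite{guojournal}. Moreover, Theorem~\ref{theorem:vwd} does not use Eq.~\eqref{eq:approx}. So, as in~\cite{wanghou}, if that formula is known to be within $\delta_i$ of the true AoI of device $i$ under VWD, then the inner bound holds for the true AoI once $h_i$ is replaced by $h_i-\delta_i$ in Eq.~\eqref{eq:targets}.

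\section{Comparison and Examples}\label{section:comparison}

Table~\ref{table:comparison} lists what each step of the inner bound requires in the two proofs.

\begin{table}[h]
\caption{Tools used to prove the inner bound.}
\label{table:comparison}
\small
\begin{tabular}{p{0.2\linewidth}p{0.37\linewidth}p{0.29\linewidth}}
\toprule
Step & Wang and Hou~\cite{wanghou} & This paper\\
\midrule
One-step drift & Sorting and summation by parts over two ranges & One threshold, Eq.~\eqref{eq:cubes}\\
\addlinespace
Remainders are negligible & Markov model, finite exceptional set, Foster-Lyapunov theorem, limits under positive recurrence & Summing the drift bound over $t$\\
\addlinespace
Means & Martingale strong law & Fourth moments\\
\addlinespace
Gaussian limit & Limiting scheduling frequencies, martingale central limit theorem & Expansion of Eq.~\eqref{eq:identity}\\
\bottomrule
\end{tabular}
\end{table}

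The change of exponent is what shortens the second step. Summing a bounded quadratic drift gives only $\E[W_i^2(T)]=O(T)$, which allows $W_i$ to be as large as $X$. A quadratic function must therefore be followed by a further argument that exploits its negative drift. Summing a bounded quartic drift places $W_i(T)$ at scale at most $T^{1/4}$ at once.

Avoiding recurrence also closes a gap. The argument in~\cite{wanghou} treats a bounded set of states $\{W_i\}$ as finite, and this can fail under the hypotheses of the theorem.

\begin{Example}[A system that never revisits a state]
Let $N=2$, $M=1$, $p_1=p_2=1/2$ and $\sigma_1=\sigma_2=1/4$. Choose an irrational $\mu_1\in(0,1/2)$ and let $\mu_2=1/2-\mu_1$. Then $\sigma=1$, and Eqs.~\eqref{eq:load}, \eqref{eq:strict} and~\eqref{eq:equality} hold. However,
\[
W_1(t)-W_2(t)=4t(\mu_1-\mu_2)-4\big(A_1(t)-A_2(t)\big)
\]
never takes the same value twice, because $\mu_1-\mu_2$ is irrational. No state is recurrent, yet Theorem~\ref{theorem:vwd} applies.
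\end{Example}

In contrast, the second-order approximation is part of the statement of Theorem~\ref{theorem:inner}, and no proof can remove it.

\begin{Example}[The approximation is needed]
Let $N=2$, $M=1$, $p_1=p_2=1$, $(\mu_1,\mu_2)=(2/3,1/3)$ and $\sigma_1=\sigma_2=0$. The conditions of Theorem~\ref{theorem:inner} hold with $m_i=\mu_i$, $h_1=5/4$ and $h_2=2$. Under any policy with these throughputs, device $2$ occupies a third of the slots, and $a_1\ge2$ after each of them. The true average AoI of device $1$ is thus at least $4/3>h_1$.
\end{Example}

\section{Conclusions}\label{section:conclusion}

We have given an elementary proof of the bounds of Wang and Hou on the throughput-AoI capacity region under the second-order approximation. One identity determines the fluctuation of the projected process, and one fourth-moment estimate shows that VWD divides this fluctuation among the devices in the prescribed shares. The estimate relies on the fact that cubing the remainders leaves the schedule unchanged. Matching-based rules such as that of~\cite{tsdm} lack this property, and an equally short analysis for them is a natural next step.

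\end{document}
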